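# Sharp existence and stability results for an anisotropic inf-convolution BV model in dynamic reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spatial-temporal infimal-convolution model of Bergounioux and Papoutsellis. Among measurable weights subject to two integrability requirements, we find a necessary and sufficient condition for the problem with a norm fidelity to have a solution for every bounded operator on $L^p$ and every datum. The condition for $p=1$ is also sufficient for emission tomography with the Kullback–Leibler fidelity. For that problem on a $C^2$ domain in $\mathbb R^d$, $d\ge2$, with weights and data bounded above and away from zero, the solution map is Hölder continuous from $L^2$ to $L^{(d+1)/d}$ with exponent $2/(d+1)$. In the plane it is Hölder continuous into every $L^p$, $p<\infty$, with exponent $\min\{2/3,1/p\}$. No source condition is needed. These exponents are optimal whenever one spatial weight is small and does not exceed the other.

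**Key words.** Spatio-temporal regularization, infimal convolution, degenerate weights, Radon transform, Hölder stability

**AMS subject classifications.** 49J45, 49K40, 44A12, 65J22

## 1. Introduction

This paper concerns the recovery of an image sequence $u$ on $Q=\mathcal T\times\Omega$, with $\mathcal T=(0,T)$ and $\Omega\subset\mathbb R^d$, from a degraded datum $g$. Following Holler and Kunisch [15], Bergounioux and Papoutsellis [4] proposed the problem

$$\inf_u\ \mathcal E(u),\qquad \mathcal E(u)=\mathcal H(g,\mathcal Au)+\mathcal N(u),\qquad \mathcal N=F_{\boldsymbol\lambda}\#F_{\boldsymbol\mu}. \tag{$\mathcal P$}$$

Here $\#$ is the infimal convolution and, for a pair $\boldsymbol\alpha=(\alpha_1,\alpha_2)$ of functions of time,

$$F_{\boldsymbol\alpha}(u)=\int_0^T\alpha_1(t)\,\mathrm{TV}_x(u)(t)\,dt+\int_\Omega \mathrm{TV}_t(\alpha_2u)(x)\,dx .$$

In Case (1), $\mathcal A$ is a bounded operator on $L^p(Q)$ and $\mathcal H$ is a power of a norm. In Case (2), $\mathcal A$ is the Radon transform $\mathcal R$ and $\mathcal H$ is the Kullback–Leibler divergence.

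The main result of [4], Theorems 4.2–4.4 there, is the well-posedness of $(\mathcal P)$. The weights are assumed Lipschitz and bounded away from zero, with $\mu_2=\kappa\lambda_2$ for a constant $\kappa$. The operator must commute with multiplication by functions of time and must not annihilate constants. Stability means weak-$*$ convergence of a subsequence of solutions. This leaves two questions: for which weights is the model well posed, and how stable is it?

**Existence.** Consider measurable weights with $\alpha_1\ge0$, $\alpha_2>0$, $1/\alpha_2\in L^p(\mathcal T)$ and $0<\int_{\mathcal T}\alpha_1/\alpha_2<\infty$. Theorem 4.1 shows that Case (1) is solvable for all operators and data *if and only if* both $\boldsymbol\lambda$ and $\boldsymbol\mu$ satisfy, for all nonempty open intervals $I\subset\mathcal T$ and with $C$ independent of $I$,

$$\begin{cases}\displaystyle\int_I\alpha_1\,dt>0&\text{if }p=1,\\[2mm] \displaystyle\int_I\alpha_2^{-p}\,dt\le C\Big(\int_I\frac{\alpha_1}{\alpha_2}\,dt\Big)^{d(p-1)}&\text{if }p>1.\end{cases}\tag{$C_p$}$$

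Condition $(C_1)$ also gives existence in Case (2), as soon as the energy is finite somewhere. If moreover $g>0$ a.e., the solution is unique and stable under $L^1$ perturbations of $g$ (Theorem 4.2).

**Stability.** In Case (2), let $\Omega$ be of class $C^2$, and let the weights and data be bounded above and away from zero. Theorem 5.2 gives

$$\|u_1-u_2\|_{L^{(d+1)/d}}\le C\,\|g_1-g_2\|_{L^2}^{2/(d+1)}. \tag{1.1}$$

When $\lambda_1$ is small and $\lambda_1\le\mu_1$, the exponent cannot be raised, even with the $L^1$ norm on the left and the $L^\infty$ norm on the right (Theorem 5.3). For $d=2$ and such weights we determine the exact exponent in every $L^p$, $p<\infty$.

**Earlier work.** The closest general theories are those of Bredies and Holler [5] and of Holler, Huber and Knoll [14]. They treat general operators, infimal convolutions and the Kullback–Leibler divergence, starting from a coercivity property of the regularizer. For weights bounded above and away from zero, the usual treatment of finite-dimensional kernels found in [5] already removes the restrictions of [4] on the operator and on $\mu_2/\lambda_2$. We use that argument. Our contribution to existence is the characterization of the weights. Other total variations with vanishing weights are studied in [3, 13, 22].

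For fixed parameters, the stability results of [5, 14] are qualitative. The error estimates in [5, 7, 14] are in Bregman distances, which do not control a norm for one-homogeneous regularizers. Hölder continuity of the solution map is known for $L^p$ penalties and finitely many measurements [11]. Del Álamo and Munk [12] obtain $L^p$ rates for a constrained total variation estimator in Gaussian noise by interpolation with BV.

We also conclude by interpolation. The difficulty is that the Kullback–Leibler term controls only the *relative* difference of two sinograms. The main step towards (1.1) is therefore the bound $\|\mathcal Ru\|_\infty\le C\|g\|_\infty$ of Theorem 5.1. For norm fidelities, boundedness of minimizers is proved in [6], using the critical Lebesgue integrability of the subgradient. No such integrability is available a priori here. To our knowledge, neither the characterization $(C_p)$ nor the sharp estimate (1.1) was known.

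*Outline of the paper:* Section 2 collects the tools and Section 3 defines the model. Section 4 treats existence, uniqueness and continuity. Section 5 proves the Hölder estimate and its optimality.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary, with $0\in\Omega$. We take $d\ge1$, and $d\ge2$ whenever the Radon transform is involved. Set $p_*=(d+1)/d$. We write $B_r$ for a ball of $\mathbb R^{d+1}$, $D_r=\{x\in\mathbb R^d:|x|<r\}$, and $\|\cdot\|_p$ for the $L^p$ norm of a function on its domain. Standard facts on BV are taken from [2].

For $a\ge0$ with $0<\int_{\mathcal T}a<\infty$ and $w\in L^1(Q)$, let

$$G_a(w)=\int_0^Ta(t)\,\mathrm{TV}_x(w)(t)\,dt+\int_\Omega\mathrm{TV}_t(w)(x)\,dx,$$

with $0\cdot\infty=0$. Here $\mathrm{TV}_x(w)(t)$ is the total variation of $w(t,\cdot)$ in $\Omega$, and $\mathrm{TV}_t(w)(x)$ is that of $w(\cdot,x)$ in $\mathcal T$. By Fatou's lemma, the extended seminorm $G_a$ is lower semicontinuous on $L^1(Q)$. The coarea formula and the product rule, applied to each slice, give

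$$G_a(w)=\int_{\mathbb R}G_a(\chi_{\{w>k\}})\,dk, \tag{2.1}$$

$$G_a(\psi w)+G_a((1-\psi)w)\le G_a(w)+2\int_Q|w|\,(a|\nabla_x\psi|+|\partial_t\psi|) \tag{2.2}$$

for Lipschitz $0\le\psi\le1$. If $a$ is bounded above and away from zero, $G_a$ is equivalent to the total variation on $Q$ [4, Lemma 2.1]. In that case

$$\|w\|_{p_*}\le C\,(G_a(w)+\|w\|_1). \tag{2.3}$$

**Lemma 2.1.** *Let $G_a(w)<\infty$. There are a representative of $w$, a nondecreasing $V:\mathcal T\to[0,G_a(w)]$ and $c\in\mathbb R$ such that*

$$\|w(t)-w(s)\|_{L^1(\Omega)}\le V(t)-V(s)\quad(s<t),\qquad \sup_t\|w(t)-c\|_{L^1(\Omega)}\le C\,G_a(w),$$

*where $C$ depends only on $a$ and $\Omega$.*

*Proof.* For a.e. $x$, take the right-continuous representative of $w(\cdot,x)$, and let $V(t)=\int_\Omega|D_tw(\cdot,x)|((0,t])\,dx$. There is $t_0$ with $\mathrm{TV}_x(w)(t_0)\le G_a(w)/\int_{\mathcal T}a$. Take for $c$ the mean of $w(t_0)$, and use the Poincaré inequality at time $t_0$. □

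We always use this representative. We call $w$ *centered* if the second estimate holds with $c=0$.

We need two classical results.

**Theorem 2.1.**

*(a) (Maz'ya [18, §1.4.2].) Let $p\ge1$ and let $\nu$ be a measure on $\mathbb R^{d+1}$ with $\nu(B_r)\le Cr^{dp}$ for all balls. Then $\|\phi\|_{L^p(\nu)}\le C'\|\nabla\phi\|_1$ for all $\phi\in C_c^\infty(\mathbb R^{d+1})$.*

*(b) (James [16].) A bounded closed convex subset of a real Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

Let $\Gamma$ be the set of $(\theta,s)\in\mathcal S^{d-1}\times\mathbb R$ for which the hyperplane $\{x\cdot\theta=s\}$ meets $\Omega$, and let $\Sigma=\mathcal T\times\Gamma$. We discard the other hyperplanes, since the Radon transform vanishes there for every $u$. Set

$$\mathcal Ru(t,\theta,s)=\int_{\Omega\cap\{x\cdot\theta=s\}}u(t,x)\,d\mathscr H^{d-1}(x),\qquad \mathcal R^*h(t,x)=\int_{\mathcal S^{d-1}}h(t,\theta,x\cdot\theta)\,d\theta .$$

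We use the same notation for functions independent of $t$. For $h,u\ge0$ we have $\int_\Sigma h\,\mathcal Ru=\int_Qu\,\mathcal R^*h$, and $\mathcal R^*1=\omega:=|\mathcal S^{d-1}|$. The Fourier slice theorem [19, Chapter II] gives

$$\|\mathcal Rf\|_{L^2(\Gamma)}^2=c_d\int_{\mathbb R^d}|\hat f(\xi)|^2|\xi|^{1-d}\,d\xi,\qquad f\in L^1(\Omega). \tag{2.4}$$

In particular $\mathcal R$ is injective. By the filtered backprojection formula [19, Chapter II], every function in $C_c^\infty(\Omega)$ equals $\mathcal R^*h$ for some bounded $h$.

In view of (2.4), the next lemma is a case of the inequalities of Cohen, Dahmen, Daubechies and DeVore [10]. We include a short proof by the truncation method of Ledoux [17]; see also [9].

**Lemma 2.2.** *For $f\in\mathrm{BV}(\Omega)$ and $\tau>0$,*

$$\|f\|_{p_*}^{p_*}\le C\big(\tau\|f\|_{\mathrm{BV}(\Omega)}+\tau^{1-d}\|\mathcal Rf\|_2^2\big).$$

*Proof.* Extend $f$ by zero. Its total variation on $\mathbb R^d$ satisfies $\mathrm{TV}(f)\le C\|f\|_{\mathrm{BV}(\Omega)}$. Let $\varphi_h$ be a radial mollifier of width $h$. For $M\ge3$ and $k>0$, set $f_k=\operatorname{sgn}(f)\min\{(|f|-k)_+,Mk\}$. Since $|f-f_k|\le k+|f|\chi_{\{|f|>Mk\}}$, on the set $\{|f|>4k\}$ we have

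$$3k\le|f_k|\le|f_k-f_k*\varphi_h|+|f*\varphi_h|+k+(|f|\chi_{\{|f|>Mk\}})*\varphi_h .$$

Thus, with $C$ independent of $M$,

$$|\{|f|>4k\}|\le C\Big(\frac hk\mathrm{TV}(f_k)+\frac1{k^2}\|f*\varphi_h\|_2^2+\frac1k\int_{\{|f|>Mk\}}|f|\Big).$$

Take $h=\tau k^{-1/d}$ and integrate against $k^{1/d}dk$ over $(0,\infty)$. The left side gives a multiple of $\|f\|_{p_*}^{p_*}$, which is finite. By the coarea formula, the first term gives $\tau\log(M+1)\mathrm{TV}(f)$. The second gives $C\tau^{1-d}\|\mathcal Rf\|_2^2$, by (2.4) and the identity

$$\int_0^\infty k^{1/d-2}|\hat\varphi_1(\tau k^{-1/d}\xi)|^2\,dk=C(\tau|\xi|)^{1-d}.$$

The third gives $dM^{-1/d}\|f\|_{p_*}^{p_*}$, and is absorbed when $M$ is large. □

## 3. The variational model

### 3.1. Spatial-temporal regularizer

Fix $1\le p<\infty$, with $p=1$ in Case (2). Throughout the paper, both pairs $\boldsymbol\alpha=\boldsymbol\lambda,\boldsymbol\mu$ are measurable and finite a.e., and satisfy

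$$\alpha_1\ge0,\qquad\alpha_2>0,\qquad\frac1{\alpha_2}\in L^p(\mathcal T),\qquad0<\int_{\mathcal T}\frac{\alpha_1}{\alpha_2}\,dt<\infty. \tag{3.1}$$

Note that $F_{\boldsymbol\alpha}(u)=G_{\alpha_1/\alpha_2}(\alpha_2u)$.

**Definition 3.1.** *Let $a=\lambda_1/\lambda_2$ and $b=\mu_1/\mu_2$. For $u\in L^1(Q)$,*

$$\mathcal N(u)=\inf\Big\{G_a(v)+G_b(w):\ v,w\in L^1(Q),\ u=\frac v{\lambda_2}+\frac w{\mu_2}\Big\}.$$

For the weights of [4], this is the regularizer of [4] on $\mathrm{BV}(Q)$, extended by $+\infty$. For general weights its domain need not be $\mathrm{BV}(Q)$.

Let $Z=\operatorname{span}\{1/\lambda_2,1/\mu_2\}\subset L^p(Q)$. The definition and Lemma 2.1 give

$$\mathcal N(u+z)=\mathcal N(u)\quad(z\in Z),\qquad\min_{z\in Z}\|u-z\|_1\le C\,\mathcal N(u). \tag{3.2}$$

Hence $\mathcal N$ vanishes exactly on $Z$.

**Remark 3.1 (Meaning of the condition).** Condition $(C_p)$ implies $(C_1)$.

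- $(C_1)$ allows $\alpha_1$ to vanish on any closed nowhere dense set, even one of measure close to $T$.
- For $\boldsymbol\alpha=(t^\beta,1)$ with $\beta\ge0$, $(C_p)$ holds if and only if $p\le1+\frac1{d(1+\beta)}$.
- By Lebesgue differentiation, $(C_{p_*})$ is equivalent to $\operatorname{ess\,inf}\alpha_1^d\alpha_2>0$.
- For $p>p_*$, $(C_p)$ never holds, as one sees by subdividing $\mathcal T$.
- Weights bounded above and away from zero satisfy $(C_p)$ for all $p\le p_*$. This includes those of [4].

### 3.2. Fitting data term

**Case (1).** Let $Y$ be a Banach space, $A\in\mathcal L(L^p(Q),Y)$, $g\in Y$ and $1\le q<\infty$. We minimize over $u\in L^p(Q)$ the energy

$$\mathcal E(u)=\tfrac1q\|Au-g\|_Y^q+\mathcal N(u).$$

**Case (2).** Let $g\in L^1_+(\Sigma)$. We minimize over $u\in L^1_+(Q)$ the energy

$$\mathcal E(u)=\int_\Sigma\Big(g\log\frac g{\mathcal Ru}-g+\mathcal Ru\Big)+\mathcal N(u).$$

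The integrand is $\mathcal Ru$ where $g=0$, and $+\infty$ where $\mathcal Ru=0<g$. We call $g$ *admissible* if $\mathcal E\not\equiv+\infty$. Quotients with numerator $g$ are taken to be zero where $g=0$. We set

$$\mathcal M(\phi)=\mathcal N(\phi)+\omega\|\phi\|_1 .$$

The following conditions are the analogue of the Kuhn–Tucker conditions for maximum likelihood tomography [21].

**Lemma 3.1 (Optimality conditions).** *In Case (2), let $u\ge0$ have finite energy, and set $y=\mathcal Ru$ and $\zeta=\mathcal R^*(g/y)$. Then $u$ solves $(\mathcal P)$ if and only if*

$$\mathcal M(u)=\int_\Sigma g\qquad\text{and}\qquad\int_Q\zeta\phi\le\mathcal M(\phi)\quad\text{for all }\phi\in L^1_+(Q). \tag{3.3}$$

Note that $\int_Q\zeta u=\int_\Sigma g$.

*Proof.* For $\phi\ge0$ with $\mathcal M(\phi)<\infty$,

$$\mathcal E(\phi)-\mathcal E(u)=\mathcal M(\phi)-\mathcal M(u)-\int_{\{g>0\}}g\log\frac{\mathcal R\phi}y .$$

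Under (3.3) this is nonnegative, since $\log s\le s-1$.

Conversely, let $u$ be a solution. Differentiating $\mathcal E(su)$ at $s=1$ gives the identity. Comparison with $u+\varepsilon\phi$ gives $\int_{\{g>0\}}g\log(1+\varepsilon\mathcal R\phi/y)\le\varepsilon\mathcal M(\phi)$. Divide by $\varepsilon$ and apply Fatou's lemma. □

**Lemma 3.2.** *In Case (2), let $u_1,u_2$ be solutions for admissible data $g_1,g_2$, and let $y_i=\mathcal Ru_i$. There is a function $e\ge0$ with $\|e\|_2\le\|\sqrt{g_1}-\sqrt{g_2}\|_2$ such that*

$$\sqrt{g_1}\,|y_1-y_2|\le\sqrt{y_1y_2}\;e+y_1|\sqrt{g_1}-\sqrt{g_2}|\quad\text{a.e.} \tag{3.4}$$

*Proof.* Define $e$ by $e^2=(g_1/y_1)y_2+(g_2/y_2)y_1-2\sqrt{g_1g_2}\ge0$. By (3.3), $\int(g_1/y_1)y_2\le\mathcal M(u_2)=\int g_2$, and the same holds with the indices exchanged. This bounds $\|e\|_2$. Moreover $\sqrt{y_1y_2}\,e=|\sqrt{g_1}y_2-\sqrt{g_2}y_1|$, both sides being zero where $y_1y_2=0$. The triangle inequality gives (3.4). □

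## 4. Well-posedness results

### 4.1. Compactness and lower semicontinuity

**Lemma 4.1.** *Let $\boldsymbol\alpha$ satisfy (3.1) and $(C_p)$, and write $G=G_{\alpha_1/\alpha_2}$.*

*(a) A sequence of centered functions $w_n$ with $G(w_n)$ bounded has a subsequence along which $w_n\to w$ and $w_n/\alpha_2\to w/\alpha_2$ in $L^1(Q)$.*

*(b) Every centered $w$ satisfies $\|w/\alpha_2\|_p\le C\,G(w)$.*

*Proof.* Let $\tau(t)=\int_0^t\alpha_1/\alpha_2$. By $(C_1)$, $\tau$ is a homeomorphism of $\mathcal T$ onto an interval $(0,S)$.

(a) For each interval $I=(t_1,t_2)\Subset\mathcal T$ with rational endpoints, let $w_n^I$ be the average of $w_n(t)$ over $I$ with respect to $d\tau$. This sequence is bounded in $\mathrm{BV}(\Omega)$. Pass to a subsequence along which $w_n^I$ converges in $L^1(\Omega)$ for every such $I$. By Helly's theorem we may also assume that the functions $V_n$ of Lemma 2.1 converge pointwise to a nondecreasing $V$. For $t\in I$,

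$$\|w_n(t)-w_n^I\|_{L^1(\Omega)}\le V_n(t_2)-V_n(t_1).$$

Hence $w_n(t)$ is Cauchy in $L^1(\Omega)$ at every continuity point of $V$. Since $\sup_{n,t}\|w_n(t)\|_{L^1(\Omega)}<\infty$ and $1/\alpha_2\in L^1(\mathcal T)$, dominated convergence concludes.

(b) For $p=1$ this follows from Lemma 2.1. Let $p>1$ and $W(s)=w(\tau^{-1}(s))$. Then

$$\int_0^S\mathrm{TV}_x(W)(s)\,ds=\int_0^T\frac{\alpha_1}{\alpha_2}\mathrm{TV}_x(w)(t)\,dt,$$

and the curve $s\mapsto W(s)\in L^1(\Omega)$ has variation at most $G(w)$. Therefore $\|W\|_{\mathrm{BV}((0,S)\times\Omega)}\le C\,G(w)$. Extend $W$ by zero and mollify. The resulting functions satisfy $\|\nabla W_\varepsilon\|_1\le C\,G(w)$.

Let $\sigma$ be the image of the measure $\alpha_2^{-p}dt$ under $\tau$, and let $\nu=\sigma\otimes dx$ on $(0,S)\times\Omega$. Condition $(C_p)$ gives

$$\nu(B_r)\le Cr^{d(p-1)}r^d=Cr^{dp}.$$

By Theorem 2.1(a), $\|W_\varepsilon\|_{L^p(\nu)}\le C\,G(w)$.

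At each continuity point $s$ of the curve $W$, we have $W_\varepsilon(s)\to W(s)$ in $L^1(\Omega)$. The other points form a countable set, and $\sigma$ has no atoms. Fatou's lemma, first in $x$ and then in $s$, gives $\|w/\alpha_2\|_p=\|W\|_{L^p(\nu)}\le C\,G(w)$. □

**Proposition 4.1.** *Let $\boldsymbol\lambda$ and $\boldsymbol\mu$ satisfy (3.1) and $(C_p)$.*

*(a) If $\mathcal N(u_n)+\|u_n\|_1$ is bounded, a subsequence converges to some $u$, strongly in $L^1(Q)$ and weakly in $L^p(Q)$, and $\mathcal N(u)\le\liminf\mathcal N(u_n)$ along it.*

*(b) If $\mathcal N(u)<\infty$, the infimum in Definition 3.1 is attained by a pair with $\|v\|_1+\|w\|_1\le C(\mathcal N(u)+\|u\|_1)$.*

*Proof.* By Lemma 2.1 we can write

$$u_n=\frac{v_n+c_n}{\lambda_2}+\frac{w_n+c_n'}{\mu_2},\qquad G_a(v_n)+G_b(w_n)\le\mathcal N(u_n)+\frac1n,$$

with $v_n,w_n$ centered and $c_n,c_n'$ constants. Replace $(c_n,c_n')$ by the pair of least Euclidean norm that gives the same element $z_n=c_n/\lambda_2+c_n'/\mu_2$ of $Z$. Then

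$$|c_n|+|c_n'|\le C\|z_n\|_1\le C\big(\mathcal N(u_n)+\|u_n\|_1+1/n\big).$$

Lemma 4.1 and the lower semicontinuity of $G_a$ and $G_b$ prove (a). The same argument for the constant sequence $u_n=u$ proves (b). □

### 4.2. Well-posedness

**Theorem 4.1 (Existence).** *Let $1\le p,q<\infty$ and let $\boldsymbol\lambda,\boldsymbol\mu$ satisfy (3.1). The following are equivalent.*

1. *Both $\boldsymbol\lambda$ and $\boldsymbol\mu$ satisfy $(C_p)$.*
2. *In Case (1), $(\mathcal P)$ has a solution for every Banach space $Y$, every $A\in\mathcal L(L^p(Q),Y)$ and every $g\in Y$.*
3. *In Case (1), $(\mathcal P)$ has a solution for every $A\in\mathcal L(L^p(Q),L^q(Q))$ of rank one and every $g\in L^q(Q)$.*

*Moreover, if both pairs satisfy $(C_1)$, then $(\mathcal P)$ has a solution in Case (2) for every admissible $g$.*

*Proof.* **1 ⇒ 2.** Let $u_n$ be a minimizing sequence. By (3.2), $u_n=u_n^0+z_n$ with $z_n\in Z$ and $\mathcal N(u_n^0)+\|u_n^0\|_1$ bounded. By Proposition 4.1, we may assume that $u_n^0$ converges strongly in $L^1$ and weakly in $L^p$. Then $Az_n$ is bounded.

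Adding elements of $Z\cap\ker A$ does not change the energy. We may therefore take $z_n$ in a fixed complement of $Z\cap\ker A$ in $Z$. Then $z_n$ is bounded, and a subsequence of $u_n$ converges strongly in $L^1$ and weakly in $L^p$. The limit is a solution, by Proposition 4.1 and the weak lower semicontinuity of the fidelity.

**2 ⇒ 3** is clear.

**3 ⇒ 1.** Write $L^p(Q)=X\oplus Z$ with $X$ closed, and let $\mathcal B=\{u\in X:\mathcal N(u)\le1\}$. Let $f\ne0$ be a continuous linear functional on $X$, extended by zero on $Z$, and set $m(f)=\sup_{\mathcal B}f$. Choose $\|g\|_q=1$ and $Au=f(u)g$. By assumption, the energy

$$\mathcal E(u)=\tfrac1q|f(u)-1|^q+\mathcal N(u) \tag{4.1}$$

has a minimizer. If $m(f)=\infty$, its infimum is zero. A minimizer then satisfies $u\in Z$ and $f(u)=1$, which is impossible. So $m(f)<\infty$ for all $f$, and $\mathcal B$ is bounded by the uniform boundedness principle. As $Z$ is finite-dimensional,

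$$\|u\|_p\le C(\mathcal N(u)+\|u\|_1),\qquad u\in L^p(Q). \tag{4.2}$$

Let $\boldsymbol\alpha$ be either pair, $I$ an open interval, and $D_{r_0}\subset\Omega$. Set $\kappa_I=\int_I(\alpha_1/\alpha_2)\big/\int_{\mathcal T}(\alpha_1/\alpha_2)$. For $r>0$ with $\kappa_Ir_0\le r\le r_0$, let

$$u_r=r^{-d}\chi_{I\times D_r}/\alpha_2 .$$

With constants independent of $I$ and $r$,

$$\mathcal N(u_r)+\|u_r\|_1\le C(1+\kappa_I/r)\le C',\qquad\|u_r\|_p^p=|D_1|\,r^{-d(p-1)}\int_I\alpha_2^{-p}.$$

If $p>1$, insert this in (4.2) and let $r\to\kappa_Ir_0$. We obtain $(C_p)$.

Let $p=1$. We claim that every $f$ attains its supremum on $\mathcal B$. This is clear if $m(f)=0$. Otherwise, rescale $f$ so that $m(f)>q$. Since

$$\inf\{\mathcal N(u):f(u)=s\}=|s|/m(f),$$

the minimum of (4.1) is at most $1/m(f)<1/q$. A minimizer $u$, which we may take in $X$, therefore satisfies $f(u)>0$ and $\mathcal N(u)=f(u)/m(f)$. So $u/\mathcal N(u)$ attains the supremum.

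By Theorem 2.1(b), the closure of $\mathcal B$ is weakly compact. Hence every set on which $\mathcal N+\|\cdot\|_1$ is bounded is relatively weakly compact in $L^1(Q)$, and thus uniformly integrable. If $\kappa_I=0$, the family $(u_r)_{0<r\le r_0}$ is such a set. But its members have a fixed positive mass on sets whose measure tends to zero. This contradiction proves $(C_1)$.

**Case (2).** We have $g\log(g/y)-g+y\ge y/2-g\log2$, and $\|\mathcal Ru\|_1=\omega\|u\|_1$ for $u\ge0$. So $\mathcal M$ is bounded along a minimizing sequence. By Proposition 4.1, a subsequence converges in $L^1(Q)$ to some $u\ge0$, and we may assume $\mathcal Ru_n\to\mathcal Ru$ a.e. Proposition 4.1 and Fatou's lemma show that $u$ is a solution. □

**Theorem 4.2 (Uniqueness and continuity).** *Let $\boldsymbol\lambda,\boldsymbol\mu$ satisfy (3.1) and $(C_p)$. Assume that*

- *in Case (1), $Y=L^q(Q)$ with $q>1$, $A$ is injective, and $g_n\to g$ in $L^q(Q)$;*
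- *in Case (2), $g_n$ and $g$ are admissible, $g>0$ a.e., and $g_n\to g$ in $L^1(\Sigma)$.*

*Then the solution $u$ for the datum $g$ is unique, and any solutions $u_n$ for the data $g_n$ converge to $u$ in $L^1(Q)$.*

*Proof.* **Case (1).** Uniqueness follows from strict convexity. Comparing $u_n$ with $u$ shows that $Au_n$ is bounded, and then that $u_n$ is a minimizing sequence for the datum $g$. Since $\ker A=\{0\}$, the proof of Theorem 4.1 shows that every subsequence has a further subsequence converging to a solution, that is, to $u$.

**Case (2).** Lemma 3.2 with $g_1=g_2=g$ and the injectivity of $\mathcal R$ give uniqueness. By (3.3), $\mathcal M(u_n)=\|g_n\|_1$ is bounded. Let $e_n$ be given by Lemma 3.2 for the pair $(g,g_n)$. Then $\|e_n\|_2^2\le\|g-g_n\|_1\to0$.

Every subsequence has a further subsequence along which $u_n\to\tilde u$ in $L^1(Q)$ and $(\mathcal Ru_n,g_n,e_n)\to(\mathcal R\tilde u,g,0)$ a.e. Passing to the limit in (3.4) gives $\mathcal R\tilde u=\mathcal Ru$. Hence $\tilde u=u$. □

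## 5. Hölder stability for emission tomography

This section deals with Case (2) under the assumption

$$d\ge2,\qquad\partial\Omega\text{ is of class }C^2,\qquad\lambda_i,\ \mu_i,\ 1/\lambda_i,\ 1/\mu_i\in L^\infty(\mathcal T)\quad(i=1,2). \tag{5.1}$$

The weights need not be continuous or proportional. Constants may depend on $\Omega$, $T$ and the weights, but not on the data. From now on, $p$ denotes only the exponent of the norm in which solutions are compared.

We first estimate the hyperplanes that cut a small section of $\Omega$. Let $\rho=\mathcal R\chi_\Omega$. By the interior ball property, there is $R>0$ such that every $x\in\Omega$ lies in a ball of radius $R$ contained in $\Omega$, at distance $\delta(x)=\min\{\operatorname{dist}(x,\partial\Omega),R\}$ from the boundary of that ball. The hyperplane through $x$ with normal $\theta$ cuts this ball in a $(d-1)$-dimensional disc containing $x$. Let $\ell(x,\theta)$ be its radius, and let

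$$\Lambda(x)=1+\log(R/\delta(x)).$$

This function belongs to $L^m(\Omega)$ for every finite $m$.

**Lemma 5.1.** *We have*

$$\int_{\mathcal S^{d-1}}\ell^{1-d}\,d\theta\le C\Lambda(x),\qquad\int_{\mathcal S^{d-1}}\ell^{3/2-d}\,d\theta\le C,\qquad\mathcal R^*(1/\rho)\le C\Lambda .$$

*If $g\in L^\infty_+(\Sigma)$, every $u$ with $\mathcal N(u)<\infty$ and $\operatorname{ess\,inf}u>0$ has finite energy. In particular, $g$ is admissible.*

*Proof.* Let $\varphi$ be the angle between $\theta$ and a radius of the ball through $x$. Then

$$\ell^2=R^2-(R-\delta)^2\cos^2\varphi\ge\max\{R^2\sin^2\varphi,\ R\delta\}.$$

Integration against $\sin^{d-2}\varphi\,d\varphi$ gives the first two bounds. The third follows from $\rho(\theta,x\cdot\theta)\ge c\,\ell^{d-1}$.

The last inequality also gives $|\log\rho(\theta,x\cdot\theta)|\le C\Lambda(x)$. Therefore

$$\int_\Gamma|\log\rho|=\int_\Omega\mathcal R^*\big(|\log\rho|/\rho\big)\le C\int_\Omega\Lambda^2<\infty.$$

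Since $\mathcal Ru\ge c\rho$, the energy of $u$ is finite. This applies to $u=1/\lambda_2$. □

### 5.1. A uniform bound on the reconstructed sinogram

**Theorem 5.1 (Bounded sinogram).** *Assume (5.1) and let $g\in L^\infty_+(\Sigma)$. Every solution satisfies*

$$\|\mathcal Ru\|_\infty\le C\|g\|_\infty .$$

*If $d=2$, it also satisfies $\|u\|_\infty\le C\|g\|_\infty$.*

The proof uses level sets and density estimates, as in [6, 8]. Its covering step is in the spirit of Topping's diameter estimate [20].

*Proof.* The problem is homogeneous in $(g,u)$, so we assume $g\le1$. Let $y$ and $\zeta$ be as in Lemma 3.1. For $\phi\ge0$ with $\mathcal N(\phi)<\infty$, set

$$J(\phi)=\mathcal N(\phi)+\int_Q(\omega-\zeta)\phi .$$

By (3.3), $J\ge0$, $J(u)=0$ and $\mathcal M(u)\le|\Sigma|$. Proposition 4.1(b) gives

$$u=\frac v{\lambda_2}+\frac w{\mu_2},\qquad\mathcal N(u)=G_a(v)+G_b(w),\qquad\|v\|_1+\|w\|_1\le C.$$

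Fix Borel representatives of $v$ and $w$. For nonnegative $f\in\mathrm{BV}(Q)$, let

$$j(f)=G_a(f)+\int_Q(\omega-\zeta)\frac f{\lambda_2}\ \ge\ J(f/\lambda_2)\ \ge\ 0. \tag{5.2}$$

*Step 1: both components are bounded below.* Let $k>0$ and $f=(-v-k)_+$. By (2.1), $G_a(v+f)=G_a(v)-G_a(f)$. Since $\zeta\ge0$,

$$0\le J(u+f/\lambda_2)\le-G_a(f)+C\|f\|_1 .$$

By (2.3) and Hölder's inequality,

$$\|f\|_{p_*}\le C\|f\|_1\le C|\{v<-k\}|^{1/(d+1)}\|f\|_{p_*}\le Ck^{-1/(d+1)}\|f\|_{p_*}.$$

Thus $f=0$ for large $k$. The same argument applies to $w$, so $v,w\ge-K_0$ for a constant $K_0$.

*Step 2: high level sets minimize $j$.* Let $K\ge K_0\|\lambda_2/\mu_2\|_\infty$ and $E_k=\{v>k\}$. By Step 1,

$$u^\flat:=\frac{\min\{v,K\}}{\lambda_2}+\frac w{\mu_2}\ge0,\qquad\text{that is,}\qquad(v-K)_+\le\lambda_2u. \tag{5.3}$$

Formula (2.1) gives

$$0=J(u)\ge J(u^\flat)+\int_K^\infty j(\chi_{E_k})\,dk .$$

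All terms on the right are nonnegative. Hence $j(\chi_{E_k})=0$ for a.e. $k>K$. Below we consider only such $k$.

*Step 3: concentration at some scale.* We claim that there is a constant $\varepsilon>0$ with the following property, provided the constant $K$ is large enough. Every point of $Q$ at which $E_k$ has density one is the center of a ball $B_r$, $r\le1$, such that

$$\int_{E_k\cap B_r}\zeta\ge\varepsilon r^d. \tag{5.4}$$

Write $E=E_k$, fix the center, and let $r\le1$. Take a Lipschitz $0\le\psi\le1$ that equals $1$ on $B_{r/2}$, vanishes outside $B_r$, and satisfies $|\nabla\psi|\le2/r$. By (5.2), (2.2) and Step 2,

$$j(\psi\chi_E)\le j(\psi\chi_E)+j((1-\psi)\chi_E)\le\frac Cr|E\cap B_r|.$$

Applying (2.3) to $\psi\chi_E$, we find

$$|E\cap B_{r/2}|^{d/(d+1)}\le C\Big(\frac{|E\cap B_r|}r+\int_{E\cap B_r}\zeta\Big).$$

In terms of $\vartheta(r)=|E\cap B_r|/|B_r|$, this reads

$$\vartheta(r/2)^{d/(d+1)}\le C_0\Big(\vartheta(r)+r^{-d}\int_{E\cap B_r}\zeta\Big),$$

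with $C_0$ independent of $K$ and $k$. Choose $\varepsilon\in(0,1)$ with $(2C_0\varepsilon)^{(d+1)/d}\le\varepsilon$. Since $|E_K|\le C/K$, we can fix $K$ so large that $\vartheta(1)\le\varepsilon$ for every center and every $k>K$.

If (5.4) failed for all $r=2^{-n}$, $n\ge0$, induction would give $\vartheta(2^{-n})\le\varepsilon$ for all $n$. This is impossible at a point of density one, and the claim follows.

*Step 4: a test function adapted to a hyperplane.* Fix $(t_0,\theta_0,s_0)\in\Sigma$ and let $H=\{t_0\}\times\{x\cdot\theta_0=s_0\}$. This affine subspace has codimension two in $\mathbb R^{d+1}$. Consequently

$$\phi=\operatorname{dist}(\cdot,H)^{-1/2}$$

is bounded in $W^{1,1}(Q)$, uniformly in $H$. By (5.2), $\int_Q\zeta\phi\le C$. The function $\eta=\mathcal R^*\big((g/y^2)\,\mathcal R\phi\big)$ therefore satisfies

$$\int_Qu\,\eta=\int_\Sigma\frac gy\,\mathcal R\phi=\int_Q\zeta\phi\le C. \tag{5.5}$$

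Since $g\le1$, the Cauchy–Schwarz inequality on the sphere gives

$$\zeta^2\le\eta\;\mathcal R^*(1/\mathcal R\phi). \tag{5.6}$$

Let $B_r$ be centered on $H$ and let $(t,x)\in Q\cap B_r$. On the disc of radius $\ell(x,\theta)$ through $x$, we have $\phi(t,\cdot)\ge(r+2\ell)^{-1/2}$. Hence

$$\mathcal R\phi(t,\theta,x\cdot\theta)\ge c\,\ell^{d-1}(r+2\ell)^{-1/2}.$$

Lemma 5.1 yields $\mathcal R^*(1/\mathcal R\phi)(t,x)\le C(1+r^{1/2}\Lambda(x))$. Since $\Lambda\in L^{2d+2}(Q)$, Hölder's inequality gives $\int_{Q\cap B_r}\Lambda\le Cr^{d+1/2}$. Thus

$$\int_{Q\cap B_r}\mathcal R^*(1/\mathcal R\phi)\le Cr^{d+1}.$$

If this ball also satisfies (5.4), then (5.6) implies $\varepsilon^2r^{2d}\le Cr^{d+1}\int_{E_k\cap B_r}\eta$. In other words,

$$r^{d-1}\le C\int_{E_k\cap B_r}\eta. \tag{5.7}$$

*Step 5: covering.* By Fubini's theorem, for a.e. $(t_0,\theta_0,s_0)$, $\mathscr H^{d-1}$-almost every point of $H\cap Q$ is a Lebesgue point of $v$. Take such an $H$. At a Lebesgue point where $v>k$, the set $E_k$ has density one. So almost every point of $H\cap E_k$ is the center of a ball of radius at most one that satisfies (5.7).

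By Vitali's covering lemma, there are disjoint balls $B_{r_i}$ among them whose fivefold enlargements cover all these points. Therefore

$$\mathscr H^{d-1}(H\cap E_k)\le C\sum_ir_i^{d-1}\le C\int_{E_k}\eta .$$

Integrate over $k>K$ and use (5.3) and (5.5):

$$\int_{H\cap Q}(v-K)_+\,d\mathscr H^{d-1}\le C\int_Q(v-K)_+\,\eta\le C\int_Qu\,\eta\le C.$$

So $\mathcal R(v_+)\le C$ a.e. By symmetry $\mathcal R(w_+)\le C$ a.e., and hence $\mathcal Ru\le C$.

*Step 6: the case $d=2$.* The set of $(t,\theta,s)$ for which $\{t\}\times\{x\cdot\theta=s\}$ meets a given ball $B_r$ has measure at most $Cr^2$. If $|E_k|>0$, Step 3 provides a ball satisfying (5.4). By (5.3),

$$(k-K)\,\varepsilon r^2\le C\int_{Q\cap B_r}u\,\zeta=C\int_\Sigma\frac gy\,\mathcal R(u\chi_{B_r})\le Cr^2 .$$

Thus $k\le C$. So $v$ is bounded above, and so is $w$. □

### 5.2. The stability estimate

For $1\le p<\infty$, define

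$$\gamma(p)=\min\Big\{\frac2{d+1},\ \frac2{dp}\Big\}.$$

Thus $\gamma(p)=2/(d+1)$ for $p\le p_*$.

**Theorem 5.2 (Hölder stability).** *Assume (5.1). Let $1\le p\le p_*$, or let $d=2$ and $1\le p<\infty$. Let $u_1,u_2$ be solutions for data satisfying $0\le g_1,g_2\le g_{\max}$ and $g_1\ge g_{\min}>0$. Then*

$$\|u_1-u_2\|_{L^p(Q)}\le C\,g_{\max}\Big(\frac{\|g_1-g_2\|_{L^2(\Sigma)}}{g_{\min}}\Big)^{\gamma(p)},$$

*where $C$ depends only on $p$, $\Omega$, $T$ and the weights.*

*Proof.* By homogeneity, let $g_{\max}=1$. Set $f=u_1-u_2$ and $\Delta=\|g_1-g_2\|_2/g_{\min}$. By uniqueness we may assume $\Delta>0$. Lemma 3.2 and Theorem 5.1 give

$$\|\mathcal Rf\|_2\le Cg_{\min}^{-1/2}\|\sqrt{g_1}-\sqrt{g_2}\|_2\le C\Delta .$$

Since $\lambda_1$ and $\mu_1$ are bounded away from zero, (3.3) gives

$$\int_0^T\|f(t)\|_{\mathrm{BV}(\Omega)}\,dt\le C\big(\mathcal M(u_1)+\mathcal M(u_2)\big)\le C.$$

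Apply Lemma 2.2 to $f(t)$ with $\tau=\Delta^{2/d}$, and integrate in time. We obtain

$$\|f\|_{p_*}^{p_*}\le C(\tau+\tau^{1-d}\Delta^2)\le C\Delta^{2/d}.$$

This proves the estimate for $p\le p_*$. If $d=2$ and $p>3/2$, Theorem 5.1 gives

$$\|f\|_p^p\le\|f\|_\infty^{p-3/2}\|f\|_{3/2}^{3/2}\le C\Delta .\qquad\square$$

### 5.3. Optimality of the exponent

Sharpness of Lemma 2.2 would not suffice here, because the examples must be exact solutions of $(\mathcal P)$ for fixed weights. We construct a family of solutions that share the same function $\zeta$.

**Theorem 5.3 (Sharpness).** *There is $\alpha_0=\alpha_0(\Omega)>0$ with the following property. Assume (5.1) and $\lambda_1\le\min\{\mu_1,\alpha_0\}$ a.e. Then there are constants $0<g_{\min}<g_{\max}$ such that, among data with values in $[g_{\min},g_{\max}]$:*

*(a) there are $g$ and $g_n\ne g$ with $\|g_n-g\|_\infty\to0$ whose solutions satisfy, for some $c>0$,*

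$$\|u_n-u\|_1\ge c\,\|g_n-g\|_\infty^{2/(d+1)};$$

*(b) there are $g_n\ne g_n'$ with $\|g_n-g_n'\|_2\to0$ whose solutions satisfy, for every $1\le p<\infty$ and some $c_p>0$,*

$$\|u_n-u_n'\|_p\ge c_p\,\|g_n-g_n'\|_2^{2/(dp)}.$$

*In particular, for these weights the exponent $\gamma(p)$ in Theorem 5.2 cannot be increased.*

*Proof.* Fix $r_0$ with $\overline D_{5r_0}\subset\Omega$. Let $\mathcal U$ be the set of radial, nonincreasing Lipschitz functions that equal $2$ on $D_{r_0}$ and $1$ outside $D_{2r_0}$.

*Step 1: a common dual variable.* Take $\psi\in C_c^\infty(0,3r_0)$ with $0\le\psi\le1$ and $\psi=1$ on $[r_0,2r_0]$. There is a bounded $h_0$ on $\Gamma$ with $\mathcal R^*h_0=\operatorname{div}\big(\psi(|x|)x/|x|\big)$. Integration by parts gives

$$\int_\Omega U\,\mathcal R^*h_0\le|DU|(D_{3r_0}),\qquad U\in\mathrm{BV}(\Omega),$$

with equality for $U\in\mathcal U$.

A second term is needed to keep the data away from zero on nearly tangent hyperplanes. Let $\Gamma_1=\Gamma\cap\{|s|>4r_0\}$, $\Gamma_2=\Gamma\cap\{3r_0<|s|\le4r_0\}$, and

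$$h_1=\frac1\rho\Big(\frac{\chi_{\Gamma_1}}{|\Gamma_1|}-\frac{\chi_{\Gamma_2}}{|\Gamma_2|}\Big).$$

The function $\mathcal R^*h_1$ vanishes on $D_{3r_0}$ and lies in $L^d(\Omega)$ by Lemma 5.1. Its integral is $\int_\Gamma h_1\rho=0$. The set $\Omega'=\Omega\setminus\overline D_{3r_0}$ is a connected Lipschitz domain. By the Poincaré–Wirtinger inequality on $\Omega'$, there is $\varepsilon_0>0$ such that

$$\varepsilon_0\Big|\int_\Omega U\,\mathcal R^*h_1\Big|\le|DU|(\Omega'),\qquad U\in\mathrm{BV}(\Omega).$$

So $h=h_0+\varepsilon_0h_1$ satisfies

$$\int_\Omega U\,\mathcal R^*h\le|DU|(\Omega)\quad\text{for }U\in\mathrm{BV}(\Omega),\quad\text{with equality for }U\in\mathcal U. \tag{5.8}$$

Since $\rho$ is bounded away from zero on $\{|s|\le4r_0\}$, the function $h_1$ is bounded on $\Gamma_2$. Choose $\alpha_0>0$ with $\alpha_0\big(\|h_0\|_\infty+\varepsilon_0\sup_{\Gamma_2}|h_1|\big)\le1/2$.

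*Step 2: exact solutions.* For $U\in\mathcal U$, set

$$u_U(t,x)=U(x)/\lambda_2(t),\qquad g_U=(1+\lambda_1h)\,\mathcal Ru_U .$$

Outside $\Gamma_1$ we have $1/2\le1+\lambda_1h\le3/2$. On $\Gamma_1$,

$$(1+\lambda_1h)\rho=(1+\lambda_1h_0)\rho+\varepsilon_0\lambda_1/|\Gamma_1|.$$

Since $\rho\le\mathcal RU\le2\rho$, all the data $g_U$ lie between two positive constants independent of $U$.

By Lemma 5.1, $u_U$ has finite energy for the datum $g_U$. The associated function is $\zeta=\omega+\lambda_1\mathcal R^*h$. Let $\phi\ge0$ with $\mathcal N(\phi)<\infty$. By (5.8) and $\lambda_1\le\mu_1$,

$$\int_Q\zeta\phi\le\omega\|\phi\|_1+\int_0^T\lambda_1\mathrm{TV}_x(\phi)\,dt\le\mathcal M(\phi).$$

For $\phi=u_U$, the left side equals $\omega\|u_U\|_1+G_a(U)\ge\mathcal M(u_U)$. So $\mathcal M(u_U)=\int\zeta u_U=\int g_U$. By Lemma 3.1, $u_U$ is the solution for the datum $g_U$.

*Step 3: oscillating profiles.* Let $\beta$ be the $d$-th derivative of a nonzero function in $C_c^\infty(0,1)$, scaled so that $|\beta'|\le1$. Let $m\ge1$ be an integer and let $0<\tau\le r_0/m$. Let $U\in\mathcal U$ decrease linearly in $|x|$ from $2$ to $1$ on $[r_0,r_0+m\tau]$. Define

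$$f=\frac1m\sum_{i=0}^{m-1}f_i,\qquad f_i(x)=\beta\Big(\frac{|x|-r_i}\tau\Big),\qquad r_i=r_0+i\tau .$$

The $f_i$ have disjoint supports, so $|\nabla f|\le1/(m\tau)$. Hence $U+f\in\mathcal U$. Moreover

$$u_{U+f}-u_U=f/\lambda_2,\qquad|g_{U+f}-g_U|\le C|\mathcal Rf|,$$

because $\mathcal Rf$ vanishes for $|s|\ge2r_0$.

The Radon transform of the radial function $f_i$ is

$$\mathcal Rf_i(\theta,s)=|\mathcal S^{d-2}|\int_{|s|}^\infty\beta\Big(\frac{r-r_i}\tau\Big)\,r\,(r^2-s^2)^{(d-3)/2}\,dr .$$

It vanishes for $|s|\ge r_i+\tau$. For $\big||s|-r_i\big|\le\tau$ it is $O(\tau^{(d-1)/2})$, by direct integration. For $|s|<r_i-\tau$, $d$ integrations by parts bound its modulus by $C\tau^{d+1}(r_i-|s|)^{-(d+3)/2}$. In all cases,

$$|\mathcal Rf_i|\le C\tau^{(d-1)/2}\Big(1+\frac{\big||s|-r_i\big|}\tau\Big)^{-2}. \tag{5.9}$$

For (a), take $m=n$ and $\tau=r_0/n$. Then $U$ does not depend on $n$, and $\|f\|_1\ge c/n$. Summing (5.9) over $i$ gives $\|\mathcal Rf\|_\infty\le Cn^{-(d+1)/2}$.

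For (b), take $m=1$ and $\tau=r_0/n$. Then $\|f\|_p\ge c_pn^{-1/p}$, and (5.9) gives $\|\mathcal Rf\|_2\le Cn^{-d/2}$. □

## 6. Conclusion

Within the class (3.1), condition $(C_p)$ describes exactly the weights for which the model of [4] is solvable for all bounded operators on $L^p$. Under (5.1), and for data bounded above and away from zero, the tomographic reconstruction is Hölder continuous in the data. Its exponent is optimal for the weights of Theorem 5.3.

Two questions remain open here. We have proved the necessity of $(C_1)$ for the class of all operators, but not for the Radon transform alone. For $d\ge3$ and $p>p_*$, Theorem 5.3 excludes exponents above $2/(dp)$, and we do not know whether this value is attained.
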